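# Prior-Independent Optimal Auctions for Many Small Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers many goods to $n$ additive buyers. All values are independent, and the buyers' values for each good follow a common distribution that is specific to that good and unknown to the seller. We ask what fraction of the revenue of an oracle, who knows the distributions, can be guaranteed by a dominant-strategy, ex post individually rational mechanism. We work in the limit of many small goods, where a buyer's value for the whole supply concentrates. For two buyers the answer is exactly $1/\sqrt2\approx70.71\%$ against arbitrary or regular distributions, and $\sqrt{2/3}\approx81.65\%$ against monotone hazard rate distributions. More generally, it is $(1+G)^{-1/2}$ when every good has Gini coefficient at most $G$. An optimal mechanism auctions the grand bundle and lets each buyer purchase, at a quadratic fee, a probability of unbundling it. For $n$ buyers and arbitrary distributions, the optimal fraction in the same limit is $1-(1+o(1))\,n/4^{n-1}$ as $n\to\infty$, and it exceeds 98.9% with six buyers.

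**Keywords:** prior-independent • multi-item auctions • bundling • competitive ratio • dominant-strategy incentive compatibility • entry fees

## 1. Introduction

Many sellers face few buyers but have a great many things to sell. A publisher allocates a large inventory of impressions among a handful of advertising platforms. A studio licenses a catalog to competing distributors. Each good has its own demand, so a seller who wanted to run a Bayesian optimal auction would need a separate prior for every one of them.

Allouah and Besbes (2020) asked how much revenue is lost when the prior is missing. They studied the *maximin ratio*: the largest fraction of an informed oracle's revenue that a dominant-strategy incentive compatible (DSIC) mechanism can secure against every distribution in a class. For one good and two buyers, and within a broad class of such mechanisms, they showed that the second price auction is exactly optimal under a monotone hazard rate (MHR). They also showed that nothing can be guaranteed against arbitrary distributions.

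With several goods, even the oracle's problem is unsolved in general. Work on prior-independent mechanisms has therefore aimed at constant-factor approximations, or has added buyers to the market. We know of no earlier determination of the maximin ratio for buyers with multidimensional values.

This paper determines it when the goods are many and small. In that regime the oracle extracts essentially all the surplus, using second price auctions and an entry fee. One might expect an uninformed seller to do the same, since she sees so many bids. However, she can price a buyer using only $n-1$ bids on each good, whereas his surplus depends on $n$ draws. A large number of goods removes the noise in her estimates but not their bias. The part she cannot estimate must be elicited from the buyers, and we compute what this costs.

### 1.1. Summary of Contributions

Except where stated otherwise, buyers are additive and symmetric, and values are independent. Mechanisms are DSIC and ex post individually rational, and they may randomize. All ratios refer to the limit of many small goods defined in Section 2.

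**Table 1.** Guaranteed percentage of oracle revenue with two buyers and many small goods

| Class of each good | Separate second price auctions | Second price auction for the grand bundle | Maximin ratio (this paper) |
|---|---|---|---|
| Arbitrary | 0 | 50 | **70.71** |
| Regular | 0 | 50 | **70.71** |
| MHR | 33.33 | 66.67 | **81.65** |
| Gini coefficient $\le G$ | $100\frac{1-G}{1+G}$ | $\frac{100}{1+G}$ | $\frac{100}{\sqrt{1+G}}$ |

Our first contribution is an exact solution for two buyers (Theorem 3). In each row of Table 1, the maximin ratio is the square root of the guarantee of pure bundling. The optimal mechanism is explicit, and the matching impossibility result covers all measurable mechanisms.

Our second contribution is the sharp dependence on the number of buyers when distributions are arbitrary (Theorem 5). The optimal loss is asymptotic to $n/4^{n-1}$, where the limit in the goods is taken first. By comparison, setting one buyer aside as a sample loses a fraction $1/n$ in the worst case. Our mechanism runs separate second price auctions and charges an entry fee built from a fixed linear combination of the rivals' ranked bids.

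These results differ sharply from those for a single good. There, regularity separates a ratio of zero from a ratio above one half. Here it does not change the two-buyer ratio at all, and a few more buyers make the prior almost worthless.

### 1.2. The Remainder of the Paper

Section 2 gives the model, and Section 3 develops a general upper bound. Sections 4 and 5 treat two buyers and many buyers. Section 6 shows that two buyers is the worst case and discusses nonadditive valuations. The appendix contains the proofs.

### 1.3. Literature Review

For one good and regular values, the second price auction guarantees $1-1/n$ (Bulow and Klemperer 1996, Dhangwatnotai et al. 2015). Fu et al. (2015) improved on it by randomizing. Allouah and Besbes (2020) proved the first impossibility results, and Hartline et al. (2020) optimized over random markups. Hartline (2026) surveys the current bounds and reports that the optimal mechanism for regular values remains unidentified. We do not address that single-good question.

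For several goods, constant-factor prior-independent mechanisms are due to Devanur et al. (2011) and Roughgarden et al. (2020) for unit-demand buyers. Goldner and Karlin (2016), whose model is closest to ours, obtain one for additive buyers with regular values by using bids as samples. Feldman et al. (2018) approach the optimal revenue by adding buyers. Carroll (2017) and Che and Zhong (2024) find exactly optimal robust mechanisms for one buyer, with known marginals or moments and an absolute revenue objective.

That an informed seller of many goods can extract almost all surplus goes back to Armstrong (1999) and Bakos and Brynjolfsson (1999); see Cai and Huang (2013) for auctions. Second price auctions with entry fees appear in Yao (2015). Palfrey (1983) showed that bundling beats separate auctions with two buyers, and Jehiel et al. (2007) showed that mixed bundling improves on both. Our two-buyer mechanism is a randomized form of mixed bundling, scaled by the rival's bid.

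Our upper bound uses virtual values (Myerson 1981) along a one-parameter family of distributions, as in sequential screening (Courty and Li 2000). It can be read as a dual flow in the sense of Cai et al. (2016). Hartline and Johnsen (2021) also derive prior-independent impossibility results from mixtures of i.i.d. distributions. The mixture in Section 4 is the bivariate gamma law of Kibble (1941).

Section 5 borrows from the estimation of unseen species. Good and Toulmin (1956) introduced the relevant extrapolation, and Lee and Böhme (2025) obtain exponentially small bias for the missing mass. Wu and Yang (2019) pair Chebyshev approximation with moment matching. An auction adds a difficulty, because the seller may also screen a buyer on his own report. Our upper bound accounts for this.

## 2. Problem Formulation

There are $n\ge2$ buyers and $m$ goods. Buyer $i$ has value $v_{ij}\ge0$ for good $j$ and values a set of goods additively. The $v_{ij}$ are independent, and $v_{ij}\sim F_j$. A *market* is a finite list $\mathbf F=(F_1,\dots,F_m)$ of distributions with finite means, not all zero. Write $\bar F=1-F$ and
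$$T_i=\sum_j v_{ij},\qquad \mu=\mathbb E\,T_i,\qquad W=\mathbb E\sum_j\max_i v_{ij}\ \ge\ \mu .$$

### 2.1. Seller's Problem

A mechanism specifies, for each $m$, Borel allocation probabilities $x_{ij}(v)\ge0$ with $\sum_ix_{ij}\le1$, and Borel expected payments $t_i(v)$. Let $u_i(v)=v_i\cdot x_i(v)-t_i(v)$. The class $\mathcal M$ consists of the mechanisms that satisfy, for all $i$, $v$ and $\hat v_i$,
$$u_i(v)\ge0,\qquad u_i(v)\ge v_i\cdot x_i(\hat v_i,v_{-i})-t_i(\hat v_i,v_{-i}).$$
Replacing $t_i(v)$ by $t_i(v)-t_i(0,v_{-i})$ preserves these constraints and weakly raises revenue. We assume this has been done, so that $t_i$ and $u_i$ both lie in $[0,T_i]$.

Let $\mathrm{Rev}(M,\mathbf F)$ denote expected revenue. The oracle earns $\mathrm{opt}(\mathbf F)=\sup_{M\in\mathcal M}\mathrm{Rev}(M,\mathbf F)\le W$.

**Definition 1.** A distribution has *Gini coefficient at most $G$* if two independent draws satisfy $\mathbb E|a-a'|\le2G\,\mathbb Ea$. A market is *$\varepsilon$-diffuse* if the value of the grand bundle has Gini coefficient at most $\varepsilon$, that is, $\mathbb E|T_1-T_2|\le2\varepsilon\mu$.

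Diffuseness is our meaning of "many small goods." For example, $m$ goods with comparable means and bounded coefficients of variation form an $O(m^{-1/2})$-diffuse market. The condition tells the seller nothing about the scale of values.

For a class $\mathcal F$ of distributions, define
$$\mathcal R_n^\varepsilon(\mathcal F)=\sup_{M\in\mathcal M}\ \inf_{\mathbf F}\ \frac{\mathrm{Rev}(M,\mathbf F)}{\mathrm{opt}(\mathbf F)},\qquad \mathcal R_n(\mathcal F)=\lim_{\varepsilon\downarrow0}\mathcal R_n^\varepsilon(\mathcal F).$$
The infimum ranges over $\varepsilon$-diffuse markets of any size with every $F_j\in\mathcal F$. The limit exists by monotonicity, and $\mathcal R_n^\varepsilon\le\mathcal R_n$.

We consider four kinds of classes, all with finite means:

- $\mathcal G$ contains all distributions on $[0,\infty)$.
- $\mathcal F_G$ contains those with Gini coefficient at most $G\in(0,1]$, so $\mathcal F_1=\mathcal G$.
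- $\mathcal F_{reg}$ contains those with a density $f$ such that $a-\bar F(a)/f(a)$ is nondecreasing on the support.
- $\mathcal F_{mhr}$ contains those with a density such that $f/\bar F$ is nondecreasing wherever $\bar F>0$.

An MHR distribution satisfies $\bar F(a)^2\ge\bar F(2a)$, so $\mathbb E\min(a,a')\ge\mathbb Ea/2$. Hence $\mathcal F_{mhr}\subset\mathcal F_{1/2}$.

The first two columns of Table 1 are immediate. If good $j$ has mean $\mu_j$ and Gini coefficient $G_j$, then two buyers generate $W=\sum_j\mu_j(1+G_j)$. Separate second price auctions earn $\sum_j\mu_j(1-G_j)$, and the bundle auction earns between $(1-\varepsilon)\mu$ and $\mu$. As we show next, the oracle earns almost $W$.

### 2.2. Entry Fees and the Oracle Benchmark

Call a function *$L$-Lipschitz* if it is $L$-Lipschitz in each argument separately.

**Lemma 1.** *In an $\varepsilon$-diffuse market, if $Y=\sum_jg_j(v_{1j},\dots,v_{nj})$ and each $g_j$ is $L$-Lipschitz, then $\mathbb E|Y-\mathbb EY|\le2nL\varepsilon\mu$.*

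An *entry-fee auction* is specified by a set $N$ of at least two active buyers and, for each $i\in N$, an estimate $Z_i=\sum_jg_{ij}(v_{-i,j})$ of the surplus
$$S_i=\sum_j\Big(v_{ij}-\max_{l\in N\setminus\{i\}}v_{lj}\Big)^+ .$$
Buyer $i$'s fee is $(Z_i-\sqrt\varepsilon\,T_{i'})^+$, where $i'\ne i$ is a fixed buyer. If $S_i$ is at least the fee, he pays it and buys, at second prices within $N$, the goods on which he is highest in $N$. Ties are broken in a fixed order. Otherwise he receives and pays nothing.

Each buyer obtains a best option from a menu that does not depend on his report. The auction therefore belongs to $\mathcal M$.

**Lemma 2.** *Suppose the market is $\varepsilon$-diffuse with $\varepsilon\le1$, each $g_{ij}$ is $L$-Lipschitz, and $\mathbb EZ_i\le\mathbb ES_i$ for all $i\in N$. Then the entry-fee auction earns at least*
$$\mathbb E\sum_j\max_{i\in N}v_{ij}-\sum_{i\in N}\mathbb E[S_i-Z_i]-5n^2(L+2)\sqrt\varepsilon\,\mu .$$

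The oracle can make everyone active and use the constant $Z_i=\mathbb ES_i$. Thus
$$(1-10n^2\sqrt\varepsilon)\,W\le\mathrm{opt}(\mathbf F)\le W. \tag{1}$$

## 3. A Family of Upper Bounds

Nature will use a parameter $r$ that affects welfare but cannot be detected from the bids of any $n-1$ buyers.

For each $r\in[r_0,1]$, let $\pi_r$ be a probability distribution over $\mathcal F$. Draw $F\sim\pi_r$, and then draw $a_1,\dots,a_n$ independently from $F$. Suppose $a=(a_1,\dots,a_n)$ has positive mean and a density $f_r$ with respect to $\omega^{\otimes n}$, where $\omega$ is Lebesgue measure plus a unit atom at zero. Integrals over $a$ are with respect to this measure.

**Definition 2.** The family $(\pi_r)$ is *hidden* if both of the following hold.

- **(H1)** $f_r=f_{r_0}+\int_{r_0}^r\dot f_s\,ds$, and $\int(1+\sum_ia_i)(f_r+|\dot f_r|)$ is bounded in $r$.
- **(H2)** The law of $(a_2,\dots,a_n)$ does not depend on $r$.

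Define
$$w(r)=\int\max_ia_i\,f_r,\qquad J_r^i(a)=\mathbb 1\{a_i>0\}\int_{a_i}^\infty\dot f_r(s,a_{-i})\,ds .$$
Let $\tilde r$ be a random parameter with density $\lambda$ on $[r_0,1)$ and its remaining mass at $1$. Put $\Lambda(r)=\mathbb P(\tilde r\ge r)$.

**Theorem 1.** *For every hidden family over $\mathcal F$, we have $\mathcal R_n(\mathcal F)\le B/\mathbb E\,w(\tilde r)$, where*
$$B=\Lambda(1)w(1)+\int_{r_0}^1\!\int\max_i\Big(\lambda(r)\,a_if_r(a)-\Lambda(r)J_r^i(a)\Big)^+\,dr .$$

The expression in parentheses is a virtual value weighted by its density. Because a buyer's rivals reveal nothing about $r$, he can imitate a market with a lower $r$, and $J_r^i$ measures the resulting information rent. The theorem reduces a problem over multi-good mechanisms to an integral over the values for one good.

## 4. Maximin Ratio for Two Buyers

### 4.1. Upper Bound

Fix $\alpha>0$ and $r_0\in(0,1)$. Under $\pi_r$, draw an integer $K\ge0$ with
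$$\mathbb P(K=k)=\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)\,k!}\,r^\alpha(1-r)^k,$$
and let $F$ be the gamma distribution with shape $\alpha+K$ and scale $r$. Write $f_r^\alpha$ for the resulting density of $(a_1,a_2)$.

A gamma distribution with shape $\alpha$ has Gini coefficient $G_\alpha=\Gamma(\alpha+\frac12)/(\sqrt\pi\,\Gamma(\alpha+1))$. This decreases continuously from $1$ to $0$ as $\alpha$ runs over $(0,\infty)$, and it equals $1/2$ at $\alpha=1$.

**Lemma 3.** *This family is hidden, $w(r)=\alpha(1+G_\alpha\sqrt r)$, and*
$$a_if_r^\alpha-rJ_r^i=\alpha f_r^{\alpha+1},\qquad i=1,2. \tag{2}$$

Suppose nature chooses $\Lambda(r)=r_0/r$. Identity (2) then says that the two buyers have the same nonnegative virtual value for every good, whatever their values. For $r<1$, all the welfare gained by allocating a good to the higher buyer is paid out as information rent.

**Theorem 2 (Upper Bound for Two Buyers).** *For $G\in(0,1]$, we have $\mathcal R_2(\mathcal F_G)\le(1+G)^{-1/2}$. Moreover, $\mathcal R_2(\mathcal F_{mhr})\le\sqrt{2/3}$ and $\mathcal R_2(\mathcal F_{reg})\le1/\sqrt2$.*

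The regular case needs an extra step, because gamma distributions with shape below one are irregular. We replace them by Pareto distributions without changing the law of a single bid.

### 4.2. Lower Bound

The following mechanism does not need additivity. We define it for arbitrary monotone valuations $v_i(\cdot)$ over sets of goods, with $v_i(\emptyset)=0$. Let $T_i$ be buyer $i$'s value for all goods. Let $(A_1,A_2)$ be an efficient partition, let $W^*$ be its welfare, and put
$$\Delta=W^*-\max(T_1,T_2).$$
Thus $0\le\Delta\le\min(T_1,T_2)$. Buyer $i$ has two possible outcomes.

- In his *bundled outcome*, he receives all goods at price $T_{-i}$ if he has the higher total, with ties going to buyer 1. Otherwise he receives and pays nothing.
- In his *unbundled outcome*, he receives $A_i$ at the Vickrey–Clarke–Groves price $T_{-i}-v_{-i}(A_{-i})$.

For both buyers, the unbundled outcome is better by exactly $\Delta$.

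**Definition 3 (Unbundling Auction $M_G$).** Let $\kappa=\sqrt{1+G}$ and
$$c(z)=(\kappa-1)\Big(z+\frac\kappa2z^2\Big).$$
Let $z_i$ maximize $z\Delta-T_{-i}\,c(z)$ over $z\in[0,1]$, with $z_i=0$ if $\Delta=0$. Draw one uniform number $U\in[0,1)$. Buyer $i$ gets his unbundled outcome if $U<z_i$ and his bundled outcome otherwise. He also pays the fee $T_{-i}\,c(z_i)$.

The two buyers generally purchase different probabilities. This causes no conflict, because the winner of the bundle faces the cheaper fee schedule and so purchases at least as much as his rival.

**Proposition 1.** *For two buyers with monotone valuations, $M_G$ is feasible, DSIC and individually rational, in expectation over $U$. At every profile its expected revenue is at least*
$$\frac{W^*}{\kappa}-4|T_1-T_2|-2\Big(W^*-(1+G)\max(T_1,T_2)\Big)^+. \tag{3}$$

### 4.3. Optimality of the Unbundling Auction

**Theorem 3 (Maximin Ratio for Two Buyers).** *For every $G\in(0,1]$ and $\varepsilon>0$,*
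$$\frac1{\sqrt{1+G}}-12\varepsilon\ \le\ \mathcal R_2^\varepsilon(\mathcal F_G)\ \le\ \frac1{\sqrt{1+G}},$$
*and $M_G$ guarantees the lower bound. The same holds for $\mathcal F_{mhr}$ with $G=1/2$ and for $\mathcal F_{reg}$ with $G=1$. In particular,*
$$\mathcal R_2(\mathcal G)=\mathcal R_2(\mathcal F_{reg})=\frac1{\sqrt2},\qquad\mathcal R_2(\mathcal F_{mhr})=\sqrt{\frac23}.$$

The seller does not need to know $\varepsilon$ to run $M_G$. In contrast to the optimal single-good auction under MHR, the mechanism is inefficient: it keeps the goods bundled whenever the gain from splitting them is small.

## 5. Maximin Ratio for Many Buyers

### 5.1. Upper Bound

**Theorem 4 (Upper Bound for Many Buyers).** *As $n\to\infty$, $\mathcal R_n(\mathcal G)\le1-(1-o(1))\,n\,4^{1-n}$.*

In the proof, each good interests each buyer with some probability $p$. Nature mixes two laws of $p$ whose first $n-1$ moments agree and whose $n$th moments differ by $4^{1-n}$. The seller could reduce information rents by misallocating goods, but we show that this gains her almost nothing. Each buyer therefore keeps a rent of about $4^{1-n}$ per good.

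### 5.2. Lower Bound

Put $\zeta_n=4^{1-n}e^{3/(2\sqrt n)}$.

**Lemma 4.** *There is a monic polynomial $q$ of degree $n-1$ such that $0\le q(y)\le\zeta_n(1+y+\dots+y^{n-1})$ for all $y\in[0,1]$.*

For any monic $q$ of degree $n-1$, the polynomial $p\,[(1-p)^{n-1}-q(1-p)]$ has degree at most $n-1$ and vanishes at zero. The polynomials $\mathbb P(\mathrm{Bin}(n-1,p)\ge k)$, for $1\le k\le n-1$, form a basis of that space, since the $k$th vanishes to order exactly $k$. We may therefore write
$$p\,[(1-p)^{n-1}-q(1-p)]=\sum_{k=1}^{n-1}c_k\,\mathbb P(\mathrm{Bin}(n-1,p)\ge k).$$
Let $v^{(k)}_{-i,j}$ be the $k$th highest bid of buyer $i$'s rivals on good $j$. Make all buyers active and use the estimate
$$Z_i=\sum_j\sum_{k=1}^{n-1}c_k\,v_{-i,j}^{(k)}. \tag{4}$$

**Proposition 2.** *With $q$ as in Lemma 4, this entry-fee auction earns at least $(1-n\zeta_n-C_n\sqrt\varepsilon)\,W$ in every $\varepsilon$-diffuse market with $\varepsilon\le1$. The constant $C_n$ depends only on $n$.*

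### 5.3. Characterization of $\mathcal R_n(\mathcal G)$

Theorem 4 and Proposition 2 together give the following.

**Theorem 5 (Maximin Ratio for Many Buyers).** *For every $n\ge2$, $\mathcal R_n(\mathcal G)\ge1-n\,4^{1-n}e^{3/(2\sqrt n)}$. Moreover,*
$$\lim_{n\to\infty}\frac{1-\mathcal R_n(\mathcal G)}{n\,4^{1-n}}=1 .$$

For $n=4,5,6,7$, the lower bound exceeds 86.7%, 96.1%, 98.9% and 99.6%, respectively. These fractions hold even relative to the full surplus $W$.

## 6. Extensions and Concluding Remarks

### 6.1. An Adversarially Selected Number of Buyers

Allouah and Besbes (2020) show that their bounds persist when nature also picks the number of buyers. Two buyers is the worst case here as well.

**Proposition 3.** *For $\mathcal F\in\{\mathcal G,\mathcal F_{reg},\mathcal F_{mhr}\}$ and every $n\ge3$, $\mathcal R_n(\mathcal F)>\mathcal R_2(\mathcal F)$.*

### 6.2. Nonadditive and Correlated Valuations

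For $G=1$, the last term of (3) vanishes. Consider two buyers with arbitrary monotone valuations, drawn from any joint distribution with $\mathbb E|T_1-T_2|\le\varepsilon\,\mathbb E[T_1+T_2]<\infty$. Then $M_1$ earns at least a fraction $1/\sqrt2-8\varepsilon$ of the optimal welfare. This class contains the $\varepsilon$-diffuse additive markets, so by Theorem 2 no mechanism guarantees more than $1/\sqrt2$ of the welfare on it. Complementarities and correlation therefore cost nothing further in the limit.

### 6.3. Future Directions

The exact value of $\mathcal R_n(\mathcal G)$ for a fixed $n\ge3$ remains open. So does the question of whether regularity or MHR improves the rate in Theorem 5. It would also be valuable to treat markets in which a few goods carry much of the value, since these lie between our setting and that of a single good.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Replace the buyers' value vectors by independent copies $v_i'$, one buyer at a time. By Jensen's inequality and the triangle inequality, $\mathbb E|Y-\mathbb EY|$ is at most the sum of the $n$ expected absolute changes in $Y$.

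The $i$th change is $\sum_jd_j$, where $|d_j|\le L|e_j|$ and $e_j=v_{ij}-v'_{ij}$. Exchanging $v_{ij}$ with $v'_{ij}$ preserves the joint law and flips the signs of $d_j$ and $e_j$ only. Hence, with independent uniform signs $\sigma_j$,
$$\mathbb E\Big|\sum_jd_j\Big|=\mathbb E\Big|\sum_j\sigma_jd_j\Big|\le L\,\mathbb E\Big|\sum_j\sigma_je_j\Big|=L\,\mathbb E\Big|\sum_je_j\Big|\le2L\varepsilon\mu .$$
The first inequality holds because $\mathbb E_\sigma|\sum_j\sigma_jd_j|$ is convex and even in each $d_j$, and so is nondecreasing in $|d_j|$. ∎

**Proof of Lemma 2.** Fix $i\in N$. Let $Y=S_i-Z_i+\sqrt\varepsilon\,T_{i'}$, and let $V_i\le T_i$ be buyer $i$'s value for the goods on which he is highest in $N$. Since $S_i\ge0$, he stays out exactly when $Y<0$.

We have $\mathbb EY\ge\sqrt\varepsilon\mu$, and Lemma 1 gives $\mathbb E|Y-\mathbb EY|\le2n(L+2)\varepsilon\mu$. By Markov's inequality, $\mathbb P(Y<0)\le2n(L+2)\sqrt\varepsilon$.

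If he enters, he pays $V_i-S_i$ plus the fee, which totals at least $V_i-Y$. If he stays out, he pays zero, and $V_i-Y\le\mu+|T_i-\mu|+|Y-\mathbb EY|$. Using $\mathbb E|T_i-\mu|\le2\varepsilon\mu$,
$$\begin{aligned}\mathbb Et_i&\ge\mathbb E[V_i-Y]-\mu\,\mathbb P(Y<0)-2\varepsilon\mu-2n(L+2)\varepsilon\mu\\&\ge\mathbb EV_i-\mathbb E[S_i-Z_i]-5n(L+2)\sqrt\varepsilon\mu .\end{aligned}$$
Summing over $i\in N$ proves the claim. ∎

**Proof of Theorem 1.**

*Step 1: integration by parts.* By (H1) and (H2), $\int\dot f_r(s,a_{-i})\,\omega(ds)=0$ for almost every $(r,a_{-i})$. Suppose $u$ has at most linear growth and $u(a)=u(0,a_{-i})+\int_0^{a_i}x(s,a_{-i})\,ds$ with $0\le x\le1$. The first term integrates to zero against $\dot f_r$. Applying Fubini's theorem to the second term gives, for almost every $r$,
$$\int u\,\dot f_r=\int x\,J_r^i. \tag{5}$$

*Step 2: average revenue.* Fix $m$ and $M\in\mathcal M$. Draw $\tilde r$, and then draw $F_1,\dots,F_m$ independently from $\pi_{\tilde r}$. Given $\tilde r=r$, the values have density $\prod_jf_r(v_{\cdot j})$. Let $U_i(r)$ be the expectation of $u_i$ under this density.

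By incentive compatibility, $u_i$ is convex and Lipschitz in $v_i$, with subgradient $x_i$. It is therefore an integral of $x_{ij}$ along the coordinate $v_{ij}$. By (H1), $U_i$ is absolutely continuous. The product rule and (5) give
$$U_i'(r)=\sum_j\int x_{ij}(v)\,J_r^i(v_{\cdot j})\prod_{l\ne j}f_r(v_{\cdot l}).$$
Since $U_i(r_0)\ge0$, we have $\mathbb EU_i(\tilde r)\ge\int_{r_0}^1\Lambda U_i'\,dr$.

Revenue is welfare minus utilities, and expected welfare given $\tilde r=1$ is at most $m\,w(1)$. Hence
$$\mathbb E\,\mathrm{Rev}(M,\mathbf F)\le m\Lambda(1)w(1)+\sum_j\int_{r_0}^1\!\int\sum_ix_{ij}\Big(\lambda v_{ij}f_r(v_{\cdot j})-\Lambda J_r^i(v_{\cdot j})\Big)\prod_{l\ne j}f_r(v_{\cdot l})\,dr.$$
The right side is at most $mB$, because $x_{ij}\ge0$ and $\sum_ix_{ij}\le1$.

*Step 3: the ratio.* Fix $r$ and let $m\to\infty$. By the law of large numbers, $W/m\to w(r)$ and $\mu/m$ tends to a positive constant. Given $r$ alone, the differences $v_{1j}-v_{2j}$ are i.i.d. with mean zero. The $L^1$ law of large numbers then gives $\mathbb E[\,|T_1-T_2|\mid\mathbf F]/m\to0$ in mean. So for each $\varepsilon>0$, the random market is $\varepsilon$-diffuse with probability tending to one.

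Suppose $M$ guarantees the ratio $\rho$ on $\varepsilon$-diffuse markets, where $10n^2\sqrt\varepsilon<1$. Its revenue is nonnegative on all other markets. Step 2, inequality (1) and Fatou's lemma yield
$$B\ge\rho\,(1-10n^2\sqrt\varepsilon)\,\mathbb Ew(\tilde r).$$
Take the supremum over $M$ and let $\varepsilon\downarrow0$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 3.** The logarithmic derivative in $r$ of the $k$th term of $f_r^\alpha$ is
$$\frac\alpha r-\frac k{1-r}+\frac{a_1+a_2}{r^2}-\frac{2(\alpha+k)}r.$$
Since $\mathbb EK^2/(1-r)$ is bounded on $[r_0,1)$, (H1) holds.

The generating function of $K$ is $\mathbb Ez^K=(r/(1-(1-r)z))^\alpha$. It gives
$$\mathbb Ee^{-s_1a_1-s_2a_2}=\mathbb E\big[(1+rs_1)(1+rs_2)\big]^{-\alpha-K}=D^{-\alpha},\qquad D=1+s_1+s_2+rs_1s_2 .$$
Each marginal is therefore gamma with shape $\alpha$ and scale $1$, which proves (H2).

The same calculation shows that $a_1-a_2$ has characteristic function $(1+rs^2)^{-\alpha}$. So $a_1-a_2$ is distributed as $\sqrt r$ times its version at $r=1$, where the two values are independent. Hence $w(r)=\alpha+\frac12\mathbb E|a_1-a_2|=\alpha(1+G_\alpha\sqrt r)$.

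Finally, the Laplace transform of $a_1f_r^\alpha$ is $\alpha(1+rs_2)D^{-\alpha-1}$. That of $J_r^1$ is
$$\int\frac{1-e^{-s_1a_1}}{s_1}\,e^{-s_2a_2}\dot f_r^\alpha=-\frac1{s_1}\partial_rD^{-\alpha}=\alpha s_2D^{-\alpha-1}.$$
Thus $a_1f_r^\alpha-rJ_r^1$ has transform $\alpha D^{-\alpha-1}$, which proves (2) for $i=1$. The case $i=2$ is symmetric. ∎

**Proof of Theorem 2.** Put $\kappa=\sqrt{1+G}$, $r_0=(1+\kappa)^{-2}$ and $\Lambda(r)=r_0/r$. Then $\Lambda=r\lambda$ and $\mathbb E\sqrt{\tilde r}=2\sqrt{r_0}-r_0$. Direct substitution gives
$$1+Gr_0=\frac{2\kappa}{1+\kappa},\qquad1+G\,\mathbb E\sqrt{\tilde r}=\frac{2\kappa^2}{1+\kappa}. \tag{6}$$

*The classes $\mathcal F_G$ with $G<1$, and $\mathcal F_{mhr}$.* Choose $\alpha$ with $G_\alpha=G$. Every distribution in the gamma family has shape at least $\alpha$, so it lies in $\mathcal F_G$. For $\alpha=1$, every such distribution is MHR. By (2),
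$$B=r_0\,\alpha(1+G)+(1-r_0)\,\alpha=\alpha(1+Gr_0).$$
Theorem 1 and (6) give the bound $1/\kappa$.

*The class $\mathcal F_{reg}$, and hence $\mathcal G$.* Take $G=1$ in the definition of $r_0$, and fix $\alpha,\eta\in(0,1)$.

*Step 1: a regular family.* Let the following variables be independent:

- $X,X_1,X_2$ have the shifted Pareto density $\ell(s)=(1+\eta)(1+s)^{-2-\eta}$, with mean $1/\eta$.
- $1/\Theta$ is gamma with shape $1+\eta$ and scale $1$, so $\mathbb E\Theta=1/\eta$.
- $V$ has the $\mathrm{Beta}(\alpha,1-\alpha)$ law, so $\mathbb EV=\alpha$.

The density $\ell$ is regular, since its virtual value is $s-(1+s)/(1+\eta)$.

Multiply both values in the gamma family by the common independent factor $X\Theta$. This gives a hidden family $\tilde f_r$ with mean $\nu=\alpha/\eta^2$. Let $g_r$ be the part of $\tilde f_r$ that comes from $K=0$; it has mass $r^\alpha$. Let $\hat g_r$ be $r^\alpha$ times the density of $(rXVX_1,\,rXVX_2)$, and put
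$$\hat f_r=\tilde f_r-g_r+\hat g_r .$$
This is a mixture of i.i.d. pairs drawn from gamma distributions with shape above one or from rescalings of $\ell$. All of these are regular.

Let $E$ be an independent unit exponential. Then $VE$ is gamma with shape $\alpha$, and $\Theta E$ has density $\ell$. So $g_r$ and $\hat g_r$ have the same marginals, namely $r^\alpha$ times the law of $rX\Theta VE$. This proves (H2) for $\hat f_r$. Condition (H1) holds because $s\ell'(s)/\ell(s)$ is bounded.

*Step 2: virtual values.* For any family $g_r$, write
$$\mathcal Vg_r(a)=a_1g_r(a)-r\int_{a_1}^\infty\dot g_r(s,a_2)\,ds.$$
Multiplying both values by a constant $\tau$ turns $\mathcal Vg_r(a)$ into $\tau^{-1}(\mathcal Vg_r)(a/\tau)$. A random common factor therefore multiplies $\|\mathcal Vg_r\|_1$ by at most its mean. Also, by (2), $\mathcal V\tilde f_r$ is symmetric and nonnegative, with integral $\nu$.

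For a family of the form $r^{\alpha-2}h(a_1/r,a_2/r)$, differentiation shows that $\mathcal V$ gives
$$r^{\alpha-1}\int_{a_1/r}^\infty\big[\partial_y(yh)-\alpha h\big](x,a_2/r)\,dx .$$
The $L^1$ norm of this function is at most $I(h)=\iint x\,|\partial_y(yh)-\alpha h|\,dx\,dy$.

Before multiplication by $X\Theta$, the family $g_r$ has this form, with $h$ a product of two gamma densities of shape $\alpha$. Then $\partial_y(yh)-\alpha h=-yh$, so $I(h)=\alpha^2$ and $\|\mathcal Vg_r\|_1\le\alpha\nu$.

Before multiplication by $V$, the family $\hat g_r$ has this form, with $h$ the density of $(XX_1,XX_2)$. That density satisfies
$$y\,h(x,y)=\int_0^\infty\ell(xs/y)\,\ell(y/s)\,\ell(s)\,ds .$$
Let $e(s)=-s\ell'(s)/\ell(s)=(2+\eta)\big(1-\frac1{1+s}\big)$. Differentiating in $y$ gives
$$\iint x\,|\partial_y(yh)|\le\mathbb E\big[XX_1|e(X_1)-e(X)|\big]\le3\,\mathbb E\Big[\frac{XX_1}{1+X}+\frac{XX_1}{1+X_1}\Big]\le\frac6\eta .$$
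Hence $I(h)\le6/\eta+\alpha/\eta^2$, and $\|\mathcal V\hat g_r\|_1\le(6\eta+\alpha)\nu$.

By linearity, each buyer's virtual value under $\hat f_r$ differs from $\mathcal V\tilde f_r$ by at most $(2\alpha+6\eta)\nu$ in $L^1$. Since $w(1)\le2\nu$, we obtain
$$B\le\nu\big[2r_0+(1-r_0)(1+4\alpha+12\eta)\big].$$

*Step 3: welfare.* We have $\max(a_1,a_2)=a_1+a_2-\min(a_1,a_2)$, and the replacement preserves the marginals. It therefore lowers $w(r)$ by at most
$$\int\min(a_1,a_2)\,\hat g_r\le\mathbb E[XV]\,\mathbb E\min(X_1,X_2)=\frac{\alpha}{\eta(1+2\eta)}\le\eta\nu .$$
So $\mathbb Ew(\tilde r)\ge\nu(1+G_\alpha\mathbb E\sqrt{\tilde r}-\eta)$. Apply Theorem 1 and let $\alpha,\eta\downarrow0$. By (6), the bound tends to $1/\sqrt2$. ∎

**Proof of Proposition 1.**

*Incentives.* Truthful reporting gives buyer $i$ the utility
$$\max_{z\in[0,1]}\Big\{z(W^*-T_{-i})+(1-z)(T_i-T_{-i})^+-T_{-i}c(z)\Big\}\ge0 .$$
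A false report leads to some probability $z$, with the same fee $T_{-i}c(z)$. Its unbundled outcome is worth at most $W^*-T_{-i}$ to him, and its bundled outcome at most $(T_i-T_{-i})^+$. So he cannot gain.

*Feasibility.* Label the buyers so that buyer 1 wins the bundle; then $T_1\ge T_2$. If $T_2=0$, then $\Delta=0$, the mechanism is the bundle auction, and (3) is nonpositive. So assume $T_2>0$.

Let $z(d)$ be the projection of $\frac{d-(\kappa-1)}{\kappa(\kappa-1)}$ onto $[0,1]$. Then $z_1=z(\Delta/T_2)\ge z(\Delta/T_1)=z_2$. Buyer 2 receives goods only when $U<z_2$. In that event the allocation is $(A_1,A_2)$, so it is feasible.

*Revenue.* Let $b=v_2(A_2)\le T_2$. The two unbundled prices are $T_2-b$ and $T_1-v_1(A_1)=b-\Delta$. Revenue therefore equals
$$T_2-(z_1-z_2)\,b-z_2\Delta+T_2c(z_1)+T_1c(z_2).$$
The function $z(d)$ depends only on $\min(d,G)$, and $\min(\Delta/T_1,G)\ge(T_2/T_1)\min(\Delta/T_2,G)$. Hence
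$$z_1-z_2\le\frac{G}{\kappa(\kappa-1)}\Big(1-\frac{T_2}{T_1}\Big)\le2\Big(1-\frac{T_2}{T_1}\Big).$$
Also $c(z_2)\le c(z_1)\le c'(1)=G\le1$. Revenue is thus at least
$$T_1\,\psi(\Delta/T_1)-4(T_1-T_2),\qquad\text{where }\psi(d)=1-d\,z(d)+2c(z(d)).$$
There are three cases.

- If $d\le\kappa-1$, then $\psi(d)=1\ge(1+d)/\kappa$.
- If $\kappa-1\le d\le G$, then $d=(\kappa-1)(1+\kappa z(d))$, and $\psi(d)=1+(\kappa-1)z(d)=(1+d)/\kappa$.
- If $d\ge G$, then $\psi(d)=\kappa-(d-G)\ge(1+d)/\kappa-2(d-G)$.

Taking $d=\Delta/T_1$ and using $W^*=T_1+\Delta$ gives (3). ∎

**Proof of Theorem 3.** The upper bounds are Theorem 2. For the lower bound, consider an $\varepsilon$-diffuse market with all $F_j\in\mathcal F_G$. Additivity gives $W^*=\frac12(T_1+T_2)+\frac12\sum_j|v_{1j}-v_{2j}|$, so
$$W^*-(1+G)\max(T_1,T_2)\le Y:=\tfrac12\sum_j\big(|v_{1j}-v_{2j}|-G(v_{1j}+v_{2j})\big).$$
Here $\mathbb EY\le0$, and each good contributes a 1-Lipschitz term. By Lemma 1, $\mathbb EY^+\le\frac12\mathbb E|Y-\mathbb EY|\le2\varepsilon\mu$.

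Taking expectations in (3) gives
$$\mathrm{Rev}(M_G,\mathbf F)\ge W/\kappa-8\varepsilon\mu-4\varepsilon\mu\ge(1/\kappa-12\varepsilon)\,W.$$
The claims follow from $\mathrm{opt}\le W$ and the inclusions $\mathcal F_{mhr}\subset\mathcal F_{1/2}$ and $\mathcal F_{reg}\subset\mathcal F_1$. ∎

## Appendix C. Proofs for Sections 5 and 6

**Proof of Theorem 4.** Let $\delta=4^{1-n}$.

*Step 1: the family.* Let $H$ be the distribution on $[0,1]$ with $\bar H(s)=(1-s)^{1/n^2}$. Its density $h$ satisfies $\bar H/h=n^2(1-s)$, and $H(s)\le s$.

For $r\in[0,1]$, draw $\theta$ uniformly from $\{2\pi l/n:0\le l<n\}$, and add $\pi/n$ to it with probability $r$. Put $p=\sin^2(\theta/2)$. Under $F$, a value is drawn from $H$ with probability $p$ and equals zero otherwise. This defines $\pi_r$.

We have $\mathbb E\cos l\theta=0$ for $1\le l<n$, and $\mathbb E\cos n\theta=1-2r$. Also, $p^n$ equals $(-1)^n\frac\delta2\cos n\theta$ plus lower frequencies. So any polynomial $Q$ of degree at most $n$, with coefficient $c$ on $p^n$, satisfies
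$$\mathbb E_rQ(p)=\int_0^1\frac{Q(s)\,ds}{\pi\sqrt{s(1-s)}}+(-1)^nc\,\delta\Big(\frac12-r\Big). \tag{7}$$

At a vector $a$ with $k$ positive coordinates,
$$f_r(a)=b_k(r)\prod_{i:\,a_i>0}h(a_i),\qquad b_k(r)=\mathbb E_r\,p^k(1-p)^{n-k}.$$
By (7), $\dot b_k=(-1)^{k+1}\delta$, and the first $n-1$ moments of $p$ do not depend on $r$. The family is therefore hidden.

Applying (7) to $Q(p)=1-(1-p\bar H(s))^n$ and integrating over $s$ gives
$$w'(r)=\delta\int_0^1\bar H(s)^n\,ds=\frac{n\delta}{n+1}.$$
To bound $b_k$ from below, restrict the integral in (7) to $|s-\frac12|\le\frac1{2n}$. There the weight is at least $2/\pi$, and $s^k(1-s)^{n-k}\ge2^{-n}/4$. Hence $b_k(r)\ge2^{-n}/(2\pi n)-\delta/2$.

*Step 2: virtual values.* Take $r_0=0$, $\lambda=1/n$ and $\Lambda(r)=1-r/n$. The quantity $\lambda a_if_r-\Lambda J_r^i$ is zero when $a_i=0$. When $a_i>0$, it equals $\lambda f_r(a)\,\varphi(a_i)$, where
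$$\varphi(s)=s-\xi(1-s),\qquad\xi=n^3\Lambda\,\dot b_k/b_k .$$
Uniformly in $k$ and $r$, we have $|\xi|\le\bar\xi$ for some $\bar\xi=O(n^42^{-n})$. For large $n$, the function $\varphi$ is therefore increasing. For $a\ne0$, the integrand in $B$ is then
$$\lambda f_r\,\varphi(\max_ia_i)+\lambda f_r\,\varphi(\max_ia_i)^-,$$
and at $a=0$ it is zero.

Apply (5) to $u(a)=\max_la_l$. For each $i$, this gives $\int\mathbb 1\{a_i>\max_{l\ne i}a_l\}\,J_r^i=w'(r)$. The first term above therefore integrates to $\lambda w(r)-n\Lambda w'(r)$.

The second term vanishes unless $\xi>0$ and every coordinate is below $\bar\xi$. In that case it is at most $\lambda\xi f_r\le n^2\delta\prod_{a_i>0}h(a_i)$. Its integral is thus at most
$$n^2\delta\sum_{k\ge1}\binom nk\bar\xi^{\,k}=n^2\delta\big((1+\bar\xi)^n-1\big)=o(\delta).$$
Integrating over $r$ gives
$$B\le\mathbb Ew(\tilde r)-\frac{n^2\delta}{n+1}\Big(1-\frac1{2n}\Big)+o(\delta).$$
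Since $w\le1$, Theorem 1 completes the proof. ∎

**Proof of Lemma 4.** We use the classical Bernstein–Szegő construction. Let $d=n-1$, $g(y)=1+y+\dots+y^d$ and $y=\cos^2(\theta/2)$. Then $g$ is a strictly positive cosine polynomial of degree $d$ in $\theta$.

By the Fejér–Riesz theorem (Szegő 1975, Section 1.2), any such polynomial equals $|A(e^{i\theta})|^2$ for a real polynomial $A(z)=A_0+\dots+A_dz^d$ with no zero in the closed unit disk. Put
$$q_0=\Big(\mathrm{Re}\big[e^{-id\theta/2}A(e^{i\theta})\big]\Big)^2=\tfrac12g+\tfrac12\mathrm{Re}\big[e^{-id\theta}A(e^{i\theta})^2\big].$$
This is a cosine polynomial of degree at most $d$, hence a polynomial in $y$. It satisfies $0\le q_0\le g$.

As a polynomial in $y$, $\cos d\theta$ has leading coefficient $2^{2d-1}$. Its coefficient in $g$ is $2A_0A_d$, which is positive because $g$ is monic. Its coefficient in $q_0$ is therefore $\frac12(A_0+A_d)^2\ge\frac12A_0^2$. So the leading coefficient of $q_0$ in $y$ is at least $4^{d-1}A_0^2$.

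The function $\log|A|^2$ is harmonic on the disk. Hence $\log A_0^2$ is the average over $\theta$ of $\log g=\log(1-y^n)-\log(1-y)$. The average of $\log(1-y)$ is $-\log4$, and the average of $y^l$ is $\binom{2l}l4^{-l}\le(\pi l)^{-1/2}$. Expanding $\log(1-y^n)$ gives
$$\log A_0^2\ge\log4-\frac1{\sqrt{\pi n}}\sum_{k\ge1}k^{-3/2}\ge\log4-\frac3{2\sqrt n}.$$
The leading coefficient of $q_0$ is thus at least $1/\zeta_n$. Dividing $q_0$ by it yields $q$. ∎

**Proof of Proposition 2.** In the integrals below, write $y=F_j(s)$ and $p=1-y$. Then
$$\mathbb ES_i=\sum_j\int_0^\infty p\,y^{n-1}\,ds,\qquad W=\sum_j\int_0^\infty p\,(1+y+\dots+y^{n-1})\,ds.$$
Also $\mathbb Ev^{(k)}_{-i,j}=\int_0^\infty\mathbb P(\mathrm{Bin}(n-1,p)\ge k)\,ds$. For any monic $q$ of degree $n-1$, the estimate (4) therefore satisfies
$$\mathbb E[S_i-Z_i]=\sum_j\int_0^\infty p\,q(y)\,ds. \tag{8}$$
For the polynomial of Lemma 4, this lies in $[0,\zeta_nW]$. Apply Lemma 2 with $L=\sum_k|c_k|$. ∎

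**Proof of Proposition 3.** The quantity $n\zeta_n$ decreases in $n$. For $n\ge4$, Theorem 5 therefore gives $\mathcal R_n(\mathcal G)>0.867>\sqrt{2/3}$, which settles all three classes.

Let $n=3$, and keep the notation of the previous proof. Consider two entry-fee auctions, and measure their losses relative to $W$, up to $O(\sqrt\varepsilon)W$.

- In the first, $N=\{1,2\}$, and $Z_i$ is obtained from $S_i$ by substituting $v_3$ for $v_i$. This estimate is unbiased. By Lemma 2, the loss is at most $\sum_j\int p\,y^2\,ds$, the welfare lost by excluding buyer 3.
- The second uses (4) with $q(y)=(y-\frac23)^2$. By (8) and Lemma 2, the loss is at most $3\sum_j\int p\,(y-\frac23)^2\,ds$.

Run the first with probability $11/14$ and the second with probability $3/14$. We have
$$\tfrac27(1+y+y^2)-\tfrac{11}{14}y^2-\tfrac9{14}\big(y-\tfrac23\big)^2=\tfrac87\,y(1-y)\ge0.$$
Hence $\mathcal R_3(\mathcal F_{reg})\ge\mathcal R_3(\mathcal G)\ge5/7>1/\sqrt2$.

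For MHR distributions, use the first auction alone. Its loss is at most $\frac2{11}W$ provided that $\int p\,(2+2y-9y^2)\,ds\ge0$ for each good. Below the support, the integrand is positive. On the support, $p\,ds$ equals $dy$ times the reciprocal hazard rate, which is nonincreasing in $y$.

The polynomial $2+2y-9y^2$ integrates to zero over $[0,1]$ and changes sign there once, from positive to negative. Its integral against a nonincreasing weight is therefore nonnegative. Hence $\mathcal R_3(\mathcal F_{mhr})\ge9/11>\sqrt{2/3}$. ∎
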